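# Monotone Lower Bounds for Matrix Powers and Exact Inverse Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed SDDM solver of Tutunov, Bou Ammar and Jadbabaie spends its time forming exact powers of a random walk matrix $P$ and applying them to vectors. Both steps are *monotone*: they use only additions, multiplications and positive constants. We show how far they can be improved within this class.

On graphs with $n$ nodes and maximum degree $\Delta\ge n^{\Omega(1)}$, the worst-case monotone cost of $P^R$ is $\Theta\big(n^3\log(1+\Delta R/n)\big)$, for every $R$ between a sufficiently large constant and a polynomial in $n$. In particular, repeated squaring is optimal on dense graphs in this range, including its logarithmic factor. For every $\Delta\ge5$ and $C\log n\le R\le n^{O(1)}$, the same formula holds up to polylogarithmic factors. We also show that evaluating the solver's "crude" operator for condition number $\kappa$ on one vector can require $n\Delta\min\{\kappa,n\}/\mathrm{polylog}\,n$ monotone operations. The bounds do not apply to algorithms that subtract, divide by edge weights or branch on their input.

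## 1. Introduction

Linear systems in symmetric diagonally dominant M-matrices (SDDM) arise in network flow, discretized elliptic equations and learning on graphs. Spielman and Teng [2] solved them in nearly linear time, and Peng and Spielman [3] reached polylogarithmic depth by repeatedly squaring and sparsifying a random walk matrix.

On the distributed side, Tutunov, Bou Ammar and Jadbabaie [1] omit the sparsification and work with exact powers. They give two routines by which each node obtains its row of $P^R$. Repeated squaring takes $O(n^2\log R)$ time steps. Repeated multiplication by $P$ takes $O(\alpha R\Delta)$ time steps, where $\alpha\le n$ bounds the size of an $R$-hop neighborhood. Later distributed solvers [4, 5] use approximate elimination, and the lower bounds that accompany them count communication rounds.

Less is known about the arithmetic cost of exact powers. A monotone matrix product needs order $n^3$ operations [6, 7], and Jerrum and Snir [7] showed that a product of $t$ *different* matrices needs $(t-1)n^3$ multiplications. For a power, the cost is only $O(n^3\log R)$, because one intermediate result serves many positions in a walk. Embedding $t$ different matrices as blocks of one matrix shrinks their dimension and gives nothing beyond $n^3$. We know of no earlier supercubic lower bound for polynomially bounded $R$.

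**Contributions:** We prove three lower bounds for monotone programs. They hold even if the graph is known in advance and communication is free.

1. Computing $P^R$ can require $\Omega\big(\lambda^{-10}n^3\log(1+\Delta\min\{R,n\}/n)\big)$ multiplications, where $\lambda=\log n/\log\Delta$ and $R\ge C\lambda$. For bounded $\lambda$ and polynomial $R$, the best method is therefore to run one routine of [1] up to exponent $n/\Delta$ and then switch to the other.
2. Applying the crude operator of [1] to one vector can require $\Omega\big(n\Delta\min\{\kappa,n\}/(\lambda^{10}\log n)\big)$ multiplications, set-up included.
3. For dense nonsymmetric matrices and $C\le R\le n/180$, the bound $\Omega(n^3\log R)$ also holds for entrywise approximation within any fixed factor, and for $(\min,+)$ programs.

Each multiplication can help to produce only those walks that visit certain nodes at certain distances in time. If a program has too few multiplications at some scale, the local lemma gives a walk that avoids all of these patterns at all times.

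## 2. Problem Definition & Notation

Let $M_0=D_0-A_0$ be the splitting of an SDDM matrix into its diagonal and off-diagonal parts. Let $\mathbb G$ be the graph of $A_0$, and put $P=D_0^{-1}A_0$. For the lower bounds we fix $D_0=I$. Then $P$ is symmetric, has zero diagonal, and has one variable for each edge of $\mathbb G$.

With $D_0=I$, the crude operator $Z_0$ of [1] is defined by
$$Z_d=I,\qquad Z_i=\tfrac12\Big[I+\big(I+P^{2^i}\big)Z_{i+1}\big(I+P^{2^i}\big)\Big],$$
where the chain length $d$ satisfies $2^d=\Theta(\kappa)$. So $Z_0$ is a polynomial in $P$ with nonnegative coefficients and degree $2^{d+1}-2=\Theta(\kappa)$.

**Definition 1.** A *monotone program* is an acyclic circuit whose inputs are variables or positive constants and whose other gates add or multiply two earlier values. The circuit may depend arbitrarily on $\mathbb G$, $D_0$, $R$ and $\kappa$.

The routines Comp$_0$, Comp$_1$, DistrRSolve and RDistRSolve of [1] are monotone programs. The outer Richardson iteration of [1] is not.

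Throughout, $C$ is a sufficiently large absolute constant, $n\ge C$, $5\le\Delta\le n$, and $\lambda=\log n/\log\Delta$.

### 2.1 Problem Definition

We study two tasks.

- **Power:** given the edge weights, output the off-diagonal entries of $P^R$.
- **Apply:** given the edge weights and a vector $b$, output $P^Rb$.

All sufficiently small positive weights give a well-conditioned SDDM matrix. A program that is correct on this open set computes the required polynomials identically.

As in [1], a node performs $O(1)$ operations per time step. A lower bound of $S$ operations therefore gives $\Omega(S/n)$ time steps.

## 3. Background

### 3.1 Parse Trees

We use the parse trees of [7]. Write $\mathrm{mon}(g)$ for the set of monomials of a gate $g$, and discard all gates that do not feed an output under consideration.

No monomial ever cancels. Hence every monomial $W$ of an output $F$ has a *parse tree*. This is obtained by unfolding the circuit below $F$, keeping one child of each addition and both children of each multiplication, so that the variables at the leaves multiply to $W$. The *factor* at a tree node is the product of the variables below it.

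**Definition 2.** A monomial $h$ is a *cofactor* of $g$ if $h\cdot\mathrm{mon}(g)\subseteq\mathrm{mon}(F)$ for some output $F$.

Every gate has a cofactor. If a tree node labelled $g$ has factor $m$, then $W/m$ is a cofactor of $g$, since the subtree at that node can be replaced by any other parse tree of $g$.

### 3.2 The Local Lemma

We need a version of the Erdős–Lovász lemma [13], in the inductive form used in [14, 15].

**Lemma 1.** *Consider finitely many independent random letters and finitely many events, where each event $E$ is determined by a nonempty set $V(E)$ of letters. Let $\xi>1$, and suppose that every letter $i$ satisfies*
$$\sum_{E:\,i\in V(E)}\Pr(E)\,\xi^{|V(E)|}\le\xi-1 .$$
*Then some outcome avoids all the events.*

*Proof.* See Appendix. ∎

## 4. Computing the Rows of $P^R$

The following theorem summarizes this section.

**Theorem 1.**

*(a) On every graph with at most $n$ nodes and maximum degree at most $\Delta$, Power has a monotone program with $O\big(n^3\log(1+\Delta R/n)\big)$ operations.*

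*(b) There is a connected graph $\mathbb G_{n,\Delta}$ of this kind on which, for every $R\ge C\lambda$, every monotone program for Power has*
$$\Omega\Big(\lambda^{-10}\,n^3\log\big(1+\Delta\min\{R,n\}/n\big)\Big)$$
*multiplications.*

For $C\lambda\le R\le n^{O(1)}$, the two bounds differ by a factor $O(\lambda^{11})$, because $\log n=\lambda\log\Delta$. This factor is constant when $\Delta\ge n^{\Omega(1)}$ and polylogarithmic in all cases. Dividing by $n$ gives the consequences for [1].

**Corollary 1.** *The following hold for monotone programs in the worst case.*

1. *If $\Delta\ge n^{\Omega(1)}$ and $C\lambda\le R\le n/\Delta$, the $O(\alpha R\Delta)$ time of Comp$_0$ and Comp$_1$ is optimal.*
2. *If $\Delta=\Theta(n)$ and $C\le\kappa\le n^{O(1)}$, the $O(n^2\log\kappa)$ time that DistrRSolve spends on its chain is optimal, even if only the last power is required.*

### 4.1 The Upper Bound

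> **Algorithm 1: HybridPower$(P,R)$**
>
> **Part One.** Put $s=\min\{R,\lceil n/\Delta\rceil\}$. Compute $P^2,\dots,P^s$, multiplying by $P$ each time.
>
> **Part Two.** If $R>s$, compute $(P^s)^{\lfloor R/s\rfloor}$ by repeated squaring and multiply it by $P^{R\bmod s}$.

**Analysis of Algorithm 1:** Part One costs $O(n^2\Delta s)$. Part Two runs only if $R>n/\Delta$, and then costs $O(n^3\log(2R/s))$. This proves Theorem 1(a). Each node can compute its own row of every product from rows held within $R$ hops.

### 4.2 The Hard Graph

Let $N=2^\nu$ and $q=2^\beta$ be the largest powers of two with $N\le n/2$ and $q\le(\Delta-1)/2$. Put $k=\lceil\nu/\beta\rceil$. Then
$$N>n/4,\qquad \max\{2,\Delta/5\}\le q\le N,\qquad k\le\min\{\nu,5\lambda\}.$$

The *core* of $\mathbb G_{n,\Delta}$ is a de Bruijn-type graph on the $\nu$-bit strings. Two distinct strings are adjacent if the last $\nu-\beta$ bits of one are the first $\nu-\beta$ bits of the other. The core edge $uv$ has weight $x_{uv}$. Each core node $v$ also has a private pendant neighbor, joined to it by an edge of weight $y_v$. The graph is connected, has $2N\le n$ nodes, and has maximum degree at most $2q+1\le\Delta$.

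We prepare both tasks together.

- For Power, keep only the outputs $[P^R]_{uv}$ with $u\ne v$ in the core.
- For Apply, set $b=0$ on the pendant nodes, remove the gates that become zero, and keep only the outputs at core nodes. Regard each $b_v$ as one more core edge, with $v$ as its only core endpoint.

A monomial *touches* a core node if it contains a core edge at that node. Since the monomials of an output come from walks, they have two properties.

- **(P1)** All monomials of one output have the same degree. They also have the same set of core nodes that meet an odd number of core edges, counted with multiplicity.
- **(P2)** If an output monomial contains $y_v$, then it touches $v$.

Multiplying by a cofactor shows that all monomials of a gate $g$ share one degree $\deg g$ and one set $\partial g$ of odd core nodes.

**Test monomials.** Let $T$ be the largest integer with
$$T\equiv R\pmod 2,\qquad T\le\min\{R,\;N/(90k^2)\},$$
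and put $\rho=R/T\ge1$. Define integers $\mu_p\ge0$ by $\mu_1+\dots+\mu_p=\lfloor p(R-T)/(2T)\rfloor$. For a simple path $v_0,\dots,v_T$ in the core, define its $p$-th *unit* by
$$U_p=x_{v_{p-1}v_p}\,y_{v_p}^{2\mu_p}\qquad(1\le p\le T).$$
Any $s$ consecutive units have total degree within $2$ of $\rho s$, and all $T$ units have total degree $R$.

The *test monomial* of the path is $W=U_1\cdots U_T$ for Power and $W=b_{v_0}U_1\cdots U_T$ for Apply. It occurs in $[P^R]_{v_0v_T}$ or in $[P^Rb]_{v_T}$, respectively. The corresponding walk follows the path and makes $\mu_p$ round trips to the pendant neighbor of $v_p$.

### 4.3 The Pattern of a Multiplication

**Definition 3.** Let $X(g)$ be the set of core nodes $v$ such that $v\in\partial g$, or every monomial of $g$ touches $v$, or every cofactor of $g$ touches $v$.

This set depends only on the program. The next lemma shows that $g$ can cut a test monomial only at nodes of $X(g)$.

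**Lemma 2.** *Let $m$ be the factor at a node labelled $g$ in a parse tree of a test monomial $W$. Then $X(g)$ lies on the path. For each path node $v\notin X(g)$, the factor $m$ contains either all or none of the variables of $W$ incident to $v$, counted with multiplicity.*

*Proof.* The monomial $h=W/m$ is a cofactor of $g$. Every node of $X(g)$ is touched by $m$ or by $h$, so it lies on the path.

Let $v\notin X(g)$ be a path node. Then $W$ has at most two core edges at $v$, and $m$ has an even number of them. So one of $m$ and $h$ does not touch $v$.

Suppose that $m$ does not touch $v$. If $m$ contained $y_v$, then (P2) would force every cofactor of $g$ to touch $v$, giving $v\in X(g)$. Hence $m$ has no variable at $v$.

Suppose that $h$ does not touch $v$. If $h$ contained $y_v$, then (P2) would force every monomial of $g$ to touch $v$, again giving $v\in X(g)$. Hence $m$ has all the variables at $v$. ∎

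Now consider a multiplication in the parse tree, with children $g_1,g_2$ in a chosen order and factors $m_1,m_2$. Put $m_0=W/(m_1m_2)$. For $i=1,2$, let $r_i$ be the number of path edges $x_{v_{p-1}v_p}$ in $m_i$, and let $\ell_i=\deg(g_i)/\rho$. Assume that $r_2\ge1$ and that $m_2$ is *$b$-free*, meaning that it contains no entry of $b$.

Call a position $p$ *marked* if $v_p\in X:=X(g_1)\cup X(g_2)$. Both ends of a maximal run of path edges in $m_2$ lie in $\partial g_2$, so marked positions exist.

Choose *anchors* $a_1<\dots<a_t$ greedily. The anchor $a_1$ is the first marked position, and $a_{j+1}$ is the first marked position that is at least $a_j+2k$. Every marked position lies in some interval $[a_j,a_j+2k)$, so $|X|\le2kt$.

For $1\le j<t$, the $j$-th *gap* has length $a_{j+1}-a_j$. It has *type* $i\in\{0,1,2\}$ if the path edge ending at position $a_{j+1}$ belongs to $m_i$. Let $\sigma_i$ be the total length of the gaps of type $i$.

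**Lemma 3.** *For $i=1,2$:*

1. *$|r_i-\ell_i|\le7kt$.*
2. *If $m_i$ is $b$-free, then $|r_i-\sigma_i|\le2kt$ and $|\ell_i-\sigma_i|\le4kt$.*

*Moreover, if no gap has type $2$, then some marked position is not an anchor.*

*Proof.* Call $U_p$ *near* if $p\in[a_j,a_j+2k)$ for some $j$, and *far* otherwise. By Lemma 2, all variables at an unmarked node belong to a single one of $m_0,m_1,m_2$, which we call its owner. Adjacent unmarked nodes share an edge and hence have the same owner. This determines the far units as follows.

- The $a_{j+1}-a_j-2k$ far units in a gap of type $i$ belong to $m_i$.
- The far units after $a_t$ belong to $m_0$. Indeed, if there are any, then $v_T$ is unmarked, and its single core edge is in neither $m_1$ nor $m_2$.
- The far units before $a_1$ belong to $m_0$ for Power, by the same argument. For Apply, they belong to the factor containing $b_{v_0}$.

The near units contribute between $0$ and $2kt$ to $r_i$, and between $0$ and $(2k+2)t$ to $\ell_i$. The factor $m_i$ owns at most $t$ intervals of far units. An interval of $s$ units contributes $s$ to $r_i$ and an amount within $2$ of $s$ to $\ell_i$. An entry of $b$ contributes at most $1$ to $\ell_i$. Therefore
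$$|r_i-\ell_i|\le(2k+2)t+2t+1\le7kt .$$
If $m_i$ is $b$-free, its far units are exactly those in the gaps of type $i$. The same accounting then gives $|r_i-\sigma_i|\le2kt$ and $|\ell_i-\sigma_i|\le(2k+2)t\le4kt$.

Finally, suppose that all marked positions are anchors. A maximal run of edges of $m_2$ then goes from one anchor to a later one, so the gap ending at the later anchor has type $2$. ∎

### 4.4 Avoiding Patterns

Take $T+k$ independent uniform letters of $\beta$ bits each and concatenate them. Let $v_p$ consist of bits $\beta p+1,\dots,\beta p+\nu$, for $0\le p\le T$. If these nodes are distinct, they form a simple path in the core.

An event specified in terms of $s$ of the nodes $v_p$ has *cost* $s\,e^s\Pr(E)$. Its *shifts* are obtained by adding a common integer to the $s$ positions, staying within $[0,T]$.

**Lemma 4.** *If a family of events has total cost at most $3/(4k^2)$, then some simple path $v_0,\dots,v_T$ avoids all the events and all their shifts.*

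*Proof.* Add the events $v_0=v_p$ for $1\le p\le T$. Each has probability $1/N$, since each of its $\nu$ bit equations determines a new bit from an earlier one. Their total cost is $2e^2T/N\le1/(4k^2)$.

An event on $s$ nodes involves at most $sk$ letters, and at most $sk$ of its shifts involve a given letter. With $\xi=1+1/k$, the sum in Lemma 1 is therefore at most $k\sum_E s\,e^s\Pr(E)\le1/k$. ∎

An *ordered gate* is a multiplication gate together with an order of its two children. It determines $X$, $\ell_1$ and $\ell_2$.

**Definition 4.** Fix an ordered gate, an integer $t\ge\max\{1,|X|/(2k)\}$, a set $J\subseteq\{1,2\}$, and $z\in\{0,1\}$. A *$(t,J,z)$-pattern* is an event, taken up to shifts, that prescribes nodes of $X$ at positions $a_1<\dots<a_t$ whose gaps are at least $2k$. It must satisfy two conditions.

- The gaps can be given types so that, for each $i\in J$, type $i$ occurs and $|\sigma_i-\ell_i|\le4kt$.
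- If $z=1$, the event also prescribes one node of $X$ at a position $a_j+s$ with $1\le s<2k$.

**Lemma 5.** *Put $\theta=45kT/N\le\frac12$. If $|J|+z\le2$, then the $(t,J,z)$-patterns of an ordered gate have total cost*
$$O\!\left(\frac{k^5\,t^6\,\theta^{\,t-1-|J|}}{N^{|J|+1}\,q^{z}}\right).$$
*There are no such patterns unless $t\ge|J|+1$.*

*Proof.* See Appendix. ∎

### 4.5 Proof of Theorem 1(b)

Let the program have $S$ multiplications. We may assume $S\le N^4$. Put
$$L_0=\begin{cases}560k&\text{if }T\le\sqrt N,\\ 560k\nu&\text{otherwise.}\end{cases}$$
For each integer $L\ge L_0$, collect the following patterns from all ordered gates:

- $\mathcal A_L$: the $(t,\emptyset,0)$-patterns with $t>L/(28k)$;
- $\mathcal B_L$: the $(t,\{1,2\},0)$-patterns of gates with $L/4\le\ell_1\le5L/4$;
- $\mathcal C_L$: the $(t,\{1\},1)$-patterns of gates with $|L-\ell_1|\le9kt$.

The proof proceeds through three claims.

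**Claim 1.** *If a parse tree of a test monomial has a $b$-free factor with more than $L$ path edges, then the path exhibits a pattern from $\mathcal A_L\cup\mathcal B_L\cup\mathcal C_L$.*

*Proof.* Descend from that factor to a lowest tree node with more than $L$ path edges. This node is a multiplication. Order its children so that $r_1\ge r_2$. Then $1\le r_2\le r_1\le L<r_1+r_2$.

If $t>L/(28k)$, the anchors form a pattern of $\mathcal A_L$. Otherwise $7kt\le L/4$. Since $r_1>L/2$, Lemma 3 shows that type $1$ occurs and that $L/4\le\ell_1\le5L/4$. If type $2$ also occurs, the anchors form a pattern of $\mathcal B_L$.

If type $2$ does not occur, then $r_2\le2kt$. Hence $|L-r_1|\le2kt$ and $|L-\ell_1|\le9kt$. Lemma 3 supplies a marked position that is not an anchor, which completes a pattern of $\mathcal C_L$. ∎

**Claim 2.** *For every $L\ge L_0$, the cost of $\mathcal A_L$ is at most $1/(4k^2)$.*

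*Proof.* If $T\le\sqrt N$, then $\theta\le N^{-1/3}$ and only $t>20$ occurs. Otherwise $\theta\le\frac12$ and only $t>20\nu$ occurs. In both cases Lemma 5, summed over $t$, bounds the cost per ordered gate by $N^{-5}$ for large $N$. There are at most $2N^4$ ordered gates, and $2/N\le1/(4k^2)$. ∎

For $L<T$, the root of every parse tree satisfies the hypothesis of Claim 1. So no simple path avoids all three families. Lemma 4 and Claim 2 now give
$$\mathrm{cost}(\mathcal B_L)+\mathrm{cost}(\mathcal C_L)>\frac1{2k^2}\qquad(L_0\le L<T).\tag{1}$$
We add these inequalities with weights $\gamma_L=\min\{N^3/L,\;N^2q\}$.

**Claim 3.** *Each ordered gate contributes $O(k^6)$ to $\sum_L\gamma_L\big(\mathrm{cost}(\mathcal B_L)+\mathrm{cost}(\mathcal C_L)\big)$.*

*Proof.* The gate contributes to $\mathcal B_L$ only if $4\ell_1/5\le L\le4\ell_1$. By Lemma 5, its cost there is $O(k^5/N^3)$. Since $\gamma_L\le N^3/L$, the weighted sum is $O(k^5)$.

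Its $(t,\{1\},1)$-patterns belong to $\mathcal C_L$ for at most $18kt+1$ values of $L$. They cost $O\big(k^5t^62^{-t}/(N^2q)\big)$. Since $\gamma_L\le N^2q$, summing over $L$ and $t$ gives $O(k^6)$. ∎

By (1) and Claim 3,
$$S=\Omega(\Gamma/k^8),\qquad\text{where }\ \Gamma=\sum_{L=L_0}^{T-1}\gamma_L .$$

It remains to estimate $\Gamma$. If $T\le\sqrt N$, then $T=R\ge C\lambda\ge2L_0$. If $T>\sqrt N$, then $T\ge L_0^2$ for large $N$.

The sequence $L\gamma_L$ is nondecreasing, so
$$\sum_{L<L_0}\gamma_L\le L_0\gamma_{L_0}(1+\ln L_0)\qquad\text{and}\qquad\Gamma\ge L_0\gamma_{L_0}\ln(T/L_0).$$
Also $\gamma_T\le\Gamma$ and $\gamma_L\ge N^3/(L-1+N/q)$. Together these give
$$N^3\ln(1+qT/N)\le\sum_{L=1}^T\gamma_L\le\Gamma\left(2+\frac{1+\ln L_0}{\ln(T/L_0)}\right).$$

If $T\le\sqrt N$, the bracket is $O(k)$ and $T=R$. Otherwise the bracket is $O(1)$ and $T\ge\min\{R,N\}/(180k^2)$. By concavity of the logarithm, both cases give
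$$\Gamma=\Omega\Big(k^{-2}N^3\ln\big(1+q\min\{R,N\}/N\big)\Big).$$
Substituting $n/4<N\le n$, $q\ge\Delta/5$ and $k\le5\lambda$ completes the proof. ∎

### 4.6 Approximate Powers of Nonsymmetric Matrices

Without symmetry, the dense bound does not need exactness.

**Theorem 2.** *Let $P$ be an $n\times n$ matrix with zero diagonal and an independent variable in each other entry, and let $C\le R\le n/180$. Each of the following needs $\Omega(n^3\log R)$ operations:*

1. *a monotone program that approximates every off-diagonal entry of $P^R$ within some fixed factor, for all positive inputs;*
2. *a $(\min,+)$ program that finds, for all real arc lengths, the least length of an $R$-arc walk between every two distinct nodes.*

*Proof.* In the second case, read $\min$ as addition and $+$ as multiplication to obtain a formal polynomial at each gate.

In both cases, each output has the same Newton polytope as the corresponding entry of $P^R$. To see this, fix real numbers $w_{uv}$. Substitute $e^{\tau w_{uv}}$ in the first case and $\tau w_{uv}$ in the second, and let $\tau\to\infty$. The limits show that the two polytopes have the same support function.

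The total degree is a linear function that is constant on this polytope. So is the out-degree minus the in-degree at each node. Hence all monomials of a gate $g$ agree on these quantities. Let $X(g)$ be the set of nodes at which the difference is nonzero.

A simple directed path with $R$ arcs is a vertex of the polytope: it is the unique shortest such walk between its ends when its own arcs have length $0$ and all others have length $1$. Its monomial therefore has a parse tree. For a factor of this monomial at a gate $g$, the set $X(g)$ consists exactly of the ends of the factor's maximal runs. So Lemmas 2 and 3 hold.

Let $N=q$ be the largest power of two not exceeding $n$, and put $k=1$ and $T=R\le N/90$. All $\mu_p$ are then zero, so no pendant nodes are needed. Sections 4.4 and 4.5 apply unchanged to paths within a fixed set of $N$ nodes. ∎

## 5. Applying the "Crude" Operator

A solver need not form any power explicitly. We now return to symmetric $P$ and bound the cost of a single application, however it is organized.

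**Theorem 3.** *Let $\pi$ be a polynomial of degree $R\ge1$ with nonnegative coefficients. On $\mathbb G_{n,\Delta}$, every monotone program that computes $\pi(P)b$ from the edge weights and $b$ has*
$$\Omega\!\left(\frac{n\Delta\min\{R,n\}}{\lambda^{10}\log n}\right)$$
*multiplications.*

Taking $\pi(P)=Z_0$ gives the following.

**Corollary 2.** *Every monotone evaluation of $Z_0b$ on $\mathbb G_{n,\Delta}$ takes $\Omega\big(\Delta\min\{\kappa,n\}/(\lambda^{10}\log n)\big)$ time steps, set-up included. Consequently, among monotone evaluations of $Z_0b$:*

1. *for $\kappa\le n$, the $O(\Delta\kappa)$ time of RDistRSolve with one-hop communication is optimal up to a polylogarithmic factor, whatever communication radius is allowed;*
2. *for $\Delta=\Theta(n)$ and $\kappa\ge n$, the $O(n^2\log\kappa)$ time of DistrRSolve is optimal up to a factor $O(\log n\log\kappa)$.*

*Proof of Theorem 3.* At each addition whose children have different degrees, delete the child of lower degree. Every gate then computes the top-degree part of its former polynomial, as in [7]. Up to a positive constant factor, the new program solves Apply. So Sections 4.2–4.4 and Claims 1 and 2 are available.

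Let the program have $S$ multiplications. Suppose that
$$S\le c\,\frac{NqT}{k^7L_0}\tag{2}$$
for a sufficiently small absolute constant $c>0$. In particular, $S\le cN^2q/k^7\le N^4$.

By Lemma 5 and $q\le N$, the cost of $\mathcal B_{L_0}\cup\mathcal C_{L_0}$ is $O\big(Sk^5/(N^2q)\big)$, which is at most $1/(4k^2)$. With Claim 2, the family
$$\mathcal F=\mathcal A_{L_0}\cup\mathcal B_{L_0}\cup\mathcal C_{L_0}$$
has cost at most $1/(2k^2)$.

For $0\le L<T$, let $\mathcal D_L$ consist of the $(t,\{2\},0)$-patterns and the $(t,\emptyset,1)$-patterns of all ordered gates with $|L-\ell_1|\le L_0+7kt$.

**Claim 4.** *Every simple path $v_0,\dots,v_T$ exhibits a pattern from $\mathcal F\cup\mathcal D_L$.*

*Proof.* Suppose that the path avoids $\mathcal F$, and take a parse tree of its test monomial. By Claim 1, every $b$-free factor has at most $L_0$ path edges.

Climb from the leaf $b_{v_0}$ to the first tree node with more than $L$ path edges. This node is a multiplication. Let $m_1$ be the child factor that contains $b_{v_0}$. Then $1\le r_2\le L_0$ and $L-L_0<r_1\le L$, so Lemma 3 gives $|L-\ell_1|\le L_0+7kt$.

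If type $2$ occurs, the anchors form a $(t,\{2\},0)$-pattern. Otherwise, the anchors and one further marked position form a $(t,\emptyset,1)$-pattern. ∎

Lemma 4 now gives $\mathrm{cost}(\mathcal D_L)>1/(4k^2)$ for each of the $T$ values of $L$.

For a fixed ordered gate and a fixed $t$, both kinds of pattern cost $O\big(k^5t^62^{-t}/(Nq)\big)$. They belong to $\mathcal D_L$ for $O(L_0t)$ values of $L$. Summing over $t$, $L$ and the gates gives
$$\frac{T}{4k^2}\le O\!\left(\frac{S\,k^5L_0}{Nq}\right).$$
This contradicts (2) when $c$ is small enough. The theorem follows from $L_0\le560k\nu$ and $T\ge\min\{R,N\}/(180k^2)$. ∎

Replacing $Z_0$ by another polynomial with nonnegative coefficients does not help. Let $\kappa\ge12$, and suppose that $|1-(1-x)\pi(x)|\le\frac12$ on $[0,1-1/\kappa]$. Then $\pi(1-1/\kappa)\ge\kappa/2$ and $\pi(1-6/\kappa)\le\kappa/4$. Nonnegative coefficients bound the ratio of these two values by $(1+10/\kappa)^{\deg\pi}$. Hence $\deg\pi=\Omega(\kappa)$, and Theorem 3 gives the same bound as in Corollary 2.

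## 6. Discussion & Conclusions

We have determined the worst-case monotone cost of $P^R$ to be $\Theta\big(n^3\log(1+\Delta R/n)\big)$ for $\Delta\ge n^{\Omega(1)}$ and $C\lambda\le R\le n^{O(1)}$. Each of the two powering routines of [1] is optimal in part of this range, and their combination is optimal throughout it.

The closest earlier bounds are those of Jerrum and Snir [7], from whom we take parse trees and the substitution argument. Komarath, Pandey and Rahul [8] determine the exponent of $n$ in the monotone complexity of homomorphism polynomials for a fixed pattern graph. This covers walks of fixed length, but not the dependence on the length. Counting typical walks seems ill suited to that question, since a long random walk is likely to meet a small fixed set of hubs, a fact exploited by Ullman and Yannakakis [12]. Our walk is instead chosen against the program.

For a single source, Jukna and Schnitger [9] proved that the Bellman–Ford recurrence is optimal among switching networks, in which every product has an input as one factor. Kociumaka and Polak [10] proved its optimality for hop-bounded paths under fine-grained hypotheses. Theorem 3 is an unconditional arithmetic counterpart that allows arbitrary products. The lower bounds of Dereziński, Epperly and Meyer [11] allow subtraction, but they access the matrix only through products with vectors.

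The restriction on the operations is necessary. With subtraction, squaring by Strassen's method [16] costs $o(n^3)$ for polynomial $R$. Our theorems are also not lower bounds for solving SDDM systems in general, as the solvers in [2, 3] show. Three questions remain open within the monotone model:

- Can the factor $\lambda^{10}$ be removed for small degrees?
- What is the cost of Power for superpolynomial $R$?
- What is the cost of Apply on sparse graphs when $R>n$?

## Appendix

This appendix contains the two deferred proofs.

**Proof of Lemma 1.** For a set $U$ of letters, let $Q(U)$ be the probability that no event with $V(E)\subseteq U$ occurs. We show by induction on $|U|$ that $Q(U\setminus\{i\})\le\xi\,Q(U)$ for every $i\in U$.

By the union bound and independence,
$$Q(U)\ge Q(U\setminus\{i\})-\sum_{E:\ i\in V(E)\subseteq U}\Pr(E)\,Q\big(U\setminus V(E)\big).$$
The induction hypothesis gives $Q(U\setminus V(E))\le\xi^{|V(E)|-1}Q(U\setminus\{i\})$. Therefore
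$$Q(U)\ge\Big(1-\frac{\xi-1}{\xi}\Big)Q(U\setminus\{i\})=\frac{Q(U\setminus\{i\})}{\xi}.$$
Since $Q(\emptyset)=1$, every $Q(U)$ is positive. ∎

**Proof of Lemma 5.** Put $f=|J|$. Each type in $J$ occurs among the $t-1$ gaps, so $t\ge f+1$.

*Probability of a pattern.* The anchors use disjoint sets of $\nu$ bits, so their prescribed values have probability $N^{-t}$.

If $z=1$, number the bits relative to $\beta a_j$. The extra node uses the bits in $(\beta s,\beta s+\nu]$, and no anchor uses a bit in $(\nu,2k\beta]$. These two intervals share
$$\min\{\nu,\ \beta s,\ \beta(2k-s),\ 2k\beta-\nu\}\ge\beta$$
bits. Every pattern therefore has probability at most $N^{-t}q^{-z}$.

*Number of patterns.* We make the choices in the following order.

1. The nodes at the anchors can be chosen in at most $|X|^t\le(2kt)^t$ ways.
2. The types can be chosen in at most $3^t$ ways.
3. Set aside the first gap of each type in $J$. The other $t-1-f$ gap lengths are positive integers with sum at most $T$, giving at most $T^{t-1-f}/(t-1-f)!$ choices.
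4. Each gap that was set aside has at most $8kt+1\le9kt$ possible lengths.
5. The extra node and its position can be chosen in at most $(2kt)^{2z}$ ways.

*Total cost.* A pattern involves at most $t+1$ nodes. Hence the total cost is at most
$$(t+1)e^{t+1}\,(6kt)^t\,\frac{T^{t-1-f}}{(t-1-f)!}\,(9kt)^f\,(2kt)^{2z}\,N^{-t}q^{-z}.$$
Using $t^t/(t-1-f)!\le t^{f+1}e^t$ and $6e^2<45$, this is
$$O\!\left(\frac{k^{2f+2z+1}\;t^{2f+2z+2}\;\theta^{\,t-1-f}}{N^{f+1}\,q^z}\right).$$
The lemma follows because $f+z\le2$. ∎
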